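# A SHORT CONVERGENCE PROOF FOR THE JACOBI ALGORITHM FOR LOW MULTILINEAR RANK APPROXIMATION OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishteva, Absil and Van Dooren proposed a Jacobi algorithm for approximating a symmetric third-order tensor by one of low multilinear rank. It selects each rotation plane by a gradient condition and maximizes exactly over the angle. They proved that all accumulation points of the iterates are stationary. We prove this theorem, under the same hypotheses, by taking limits in the two inequalities that define an iteration. The proof uses no second derivative, no Lipschitz constant and no estimate of the progress made in a step. The gradient of the objective function is never computed.

**Key words.** symmetric tensor, multilinear rank, Jacobi rotation, exact line search, stationary point.

**AMS subject classifications.** 15A69, 65F99, 90C30

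## 1. Introduction

Symmetric tensors arise as higher-order moments and cumulants. Approximating them by tensors of low multilinear rank [6] is a way of reducing dimension, for instance in independent component analysis [7]. The approximation is computed iteratively, and one would like the iterates to stay symmetric and to approach stationary points.

The Jacobi algorithm of Ishteva, Absil and Van Dooren [8] has both properties. Their main result [8, Theorem 5.4] states that each accumulation point of the iterates is stationary. Its proof rests on three lemmas. The first computes the gradient, and the second shows that an admissible rotation plane exists. The third combines a uniform bound on second derivatives with a Taylor expansion, and bounds from below the gain of a step near a nonstationary point. A contradiction argument due to Polak [11] then gives the theorem. This proof has been carried over to antisymmetric tensors [3], to arbitrary smooth functions of an orthogonal matrix [10, Theorem 3.3] and to nonsymmetric tensor diagonalization [2].

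The simplest earlier proof known to us is that of Usevich, Li and Comon [14, §5], which is written for the unitary group and also applies in the real case. From the Lipschitz continuity of the gradient of the objective function $f$, they derive an estimate

$$f(\mathbf Q_{k+1})-f(\mathbf Q_k)\ \ge\ c\,\|\operatorname{grad} f(\mathbf Q_k)\|^2,\qquad c>0, \tag{1.1}$$

for the iterates $\mathbf Q_k$. They conclude by the summation argument of Boumal, Absil and Cartis [4]. A recent nonsmooth extension [9] also relies on a lower bound for the gain.

We show that the theorem needs no such bound. Along a suitable convergent subsequence, the algorithm always rotates in the same plane. The limit cannot be improved by a rotation in that plane, so one directional derivative vanishes there. By the selection rule, this derivative controls the whole gradient. The uniform smoothness constant, the quadratic lower bound, the trial angle and the summation all disappear. Unlike (1.1), the argument gives no convergence rate, but no rate is asserted in [8, Theorem 5.4].

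The ingredients are classical. Taking limits in the optimality inequality of an exact line search is a basic step in Zangwill's convergence theory [15]. Fixing the active index along a subsequence is common in the study of coordinate descent; see, e.g., [13]. The closest arguments we know are the one for the maximum block improvement method [5] and a continuity argument for Givens rotations in [12, Appendix A.4]. They concern other selection rules, under which the limit is optimal in every block or plane. Our contribution is the observation that, for the rule of [8], optimality in a single plane suffices, because the rule itself passes to the limit.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 gives an example that separates our argument from (1.1). The proof is in Section 5, and Section 6 concludes. No result from the works just discussed is used in the proof.

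## 2. Problem formulation

### 2.1. Basic definitions and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\otimes$ for the Kronecker product, and $O_I$ for the group of orthogonal $(I\times I)$-matrices.

Let $f$ be continuously differentiable on a neighborhood of $O_I$ in $\mathbb R^{I\times I}$, with Euclidean gradient $\nabla f$. Its gradient on $O_I$ is the tangential part of $\nabla f$ [1, §3.6.1], namely

$$\operatorname{grad} f(\mathbf Q)=\mathbf Q\,\mathbf\Omega(\mathbf Q),\qquad \mathbf\Omega(\mathbf Q)=\tfrac12\big(\mathbf Q^T\nabla f(\mathbf Q)-\nabla f(\mathbf Q)^T\mathbf Q\big).$$

The point $\mathbf Q\in O_I$ is *stationary* if $\operatorname{grad} f(\mathbf Q)=0$.

For $1\le m<n\le I$, the rotation $\mathbf G_{m,n,\theta}$ agrees with the identity matrix except that its submatrix in rows and columns $m,n$ is

$$\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$

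Its derivative at $\theta=0$ is the skew-symmetric matrix $\mathbf E_{m,n}=\mathbf e_n\mathbf e_m^T-\mathbf e_m\mathbf e_n^T$, where the $\mathbf e_i$ are the standard basis vectors. Skew-symmetric matrices are orthogonal to symmetric ones, so the chain rule gives

$$\partial_{m,n}f(\mathbf Q):=\frac{d}{d\theta}f(\mathbf Q\mathbf G_{m,n,\theta})\Big|_{\theta=0}=\langle\operatorname{grad} f(\mathbf Q),\mathbf Q\mathbf E_{m,n}\rangle=2\,\mathbf\Omega(\mathbf Q)_{nm}. \tag{2.1}$$

Both $\operatorname{grad} f$ and $\partial_{m,n}f$ are continuous in $\mathbf Q$.

### 2.2. The symmetric problem

Let $\mathcal A\in\mathbb R^{I\times I\times I}$ be symmetric and let $1\le R<I$. Write $\mathbf Q=[\mathbf U\ \ \mathbf U_\perp]$, where $\mathbf U$ has $R$ columns. The best symmetric rank-$(R,R,R)$ approximation of $\mathcal A$ is sought in [8] by maximizing over $O_I$ the function

$$f(\mathbf Q)=\|\mathcal A\bullet_1\mathbf U^T\bullet_2\mathbf U^T\bullet_3\mathbf U^T\|^2=\|(\mathbf U\otimes\mathbf U\otimes\mathbf U)^T\mathbf a\|^2. \tag{2.2}$$

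Here $\bullet_i$ is the mode-$i$ product, and the vector $\mathbf a$ lists the entries of $\mathcal A$ in lexicographic order. Being a polynomial, $f$ is continuously differentiable.

### 2.3. Invariance property

With $\mathbf P=\mathbf U\mathbf U^T$, formula (2.2) reads

$$f(\mathbf Q)=\mathbf a^T(\mathbf P\otimes\mathbf P\otimes\mathbf P)\,\mathbf a.$$

For $\mathbf Q\in O_I$, the matrix $\mathbf P$ is the orthogonal projector onto the column space of $\mathbf U$. Hence $f(\mathbf Q)$ depends only on that space.

## 3. Jacobi algorithm

We restate the iteration of [8, Algorithm 1].

> **Algorithm 1** (Ishteva, Absil and Van Dooren).
>
> **Input:** $\mathcal A$, $R$, a starting point $\mathbf Q_1\in O_I$ and a number $0<\varepsilon\le 2/I$.
>
> **For** $k=1,2,\dots$:
>
> 1. Pick any pair $(m_k,n_k)$ with $1\le m_k\le R<n_k\le I$ and
> $$\varepsilon\,\|\operatorname{grad} f(\mathbf Q_k)\|\le|\partial_{m_k,n_k}f(\mathbf Q_k)|. \tag{3.1}$$
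> 2. Pick any maximizer $\theta_k$ of $\theta\mapsto f(\mathbf Q_k\mathbf G_{m_k,n_k,\theta})$ and put $\mathbf Q_{k+1}=\mathbf Q_k\mathbf G_{m_k,n_k,\theta_k}$, so that
> $$f(\mathbf Q_k\mathbf G_{m_k,n_k,\theta})\le f(\mathbf Q_{k+1})\quad\text{for all }\theta\in\mathbb R. \tag{3.2}$$

**Remarks:**

- By (2.1), inequality (3.1) is exactly the condition [8, (3.3)], where $\mathbf Q\mathbf E_{m,n}$ is denoted by $d_{m,n}(\mathbf Q)$.
- A maximizer exists in step 2, since the function of $\theta$ is continuous and periodic. Ties may be broken arbitrarily. As in [8, (5.4)], the analysis uses only the optimality of $\theta_k$, and not the way it is computed.
- The implementation in [8] also stores $\mathcal T_k=\mathcal A\bullet_1\mathbf Q_k^T\bullet_2\mathbf Q_k^T\bullet_3\mathbf Q_k^T$. The objective function of $\mathcal T_k$ at a rotation $\mathbf G$ equals $f(\mathbf Q_k\mathbf G)$, so the iterates are the same.

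## 4. Example

The proofs in Section 5 use only continuous differentiability and the invariance property. The following example, which is not needed later, shows that these two properties do not imply a uniform estimate (1.1).

Take $I=2$ and $R=1$, and replace (2.2) by $f(\mathbf Q)=-|q_{21}|^{3/2}$. This function has both properties. From $\mathbf Q=\mathbf G_{1,2,t}$ with $0<t<\pi/2$, one step reaches the maximum value $0$ and thus gains $(\sin t)^{3/2}$. By (2.1),

$$\|\operatorname{grad} f(\mathbf Q)\|^2=\tfrac12\big(\partial_{1,2}f(\mathbf Q)\big)^2=\tfrac98\sin t\,\cos^2t .$$

The ratio of the gain to this quantity tends to $0$ as $t\to0$. No $c>0$ therefore makes (1.1) valid for all starting points.

## 5. Convergence proof

We return to the function (2.2). Lemma 5.1 serves only to show that step 1 can always be carried out. It replaces the gradient computation of [8, Lemma 5.1] by the standard observation that a gradient is orthogonal to directions of invariance (cf. [1, §3.6.2] and [14, Remark 3.3]). The choice of a largest entry is taken from [8, Lemma 5.2]. Theorem 5.2 is the main result.

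**LEMMA 5.1.** *Let $\mathbf Q\in O_I$ and $0<\varepsilon\le2/I$. Then some pair $(m,n)$ with $1\le m\le R<n\le I$ satisfies $\varepsilon\|\operatorname{grad} f(\mathbf Q)\|\le|\partial_{m,n}f(\mathbf Q)|$.*

*Proof.* Write $\mathbf\Omega=\mathbf\Omega(\mathbf Q)$. If $m<n\le R$ or $R<m<n$, the first $R$ columns of $\mathbf Q\mathbf G_{m,n,\theta}$ span the same space for all $\theta$. Then $\mathbf\Omega_{nm}=0$, by Section 2.3 and (2.1). Since $\mathbf\Omega$ is skew-symmetric, it therefore has an entry $\mathbf\Omega_{nm}$ of largest modulus with $m\le R<n$. For this pair,

$$\varepsilon\|\operatorname{grad} f(\mathbf Q)\|=\varepsilon\|\mathbf\Omega\|\le\varepsilon I\,|\mathbf\Omega_{nm}|\le2|\mathbf\Omega_{nm}|=|\partial_{m,n}f(\mathbf Q)|.\qquad\square$$

**THEOREM 5.2** ([8, Theorem 5.4]). *If $\overline{\mathbf Q}$ is an accumulation point of a sequence $\{\mathbf Q_k\}_{k\ge1}$ generated by Algorithm 1, then $\operatorname{grad} f(\overline{\mathbf Q})=0$.*

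*Proof.* Taking $\theta=0$ in (3.2) shows that the values $f(\mathbf Q_k)$ are nondecreasing. A subsequence of them tends to $f(\overline{\mathbf Q})$, so none exceeds $f(\overline{\mathbf Q})$.

There are finitely many pairs, so we can choose a subsequence $\{\mathbf Q_k\}_{k\in K}$ converging to $\overline{\mathbf Q}$ on which $(m_k,n_k)$ equals a fixed pair $(m,n)$. By (3.2),

$$f(\mathbf Q_k\mathbf G_{m,n,\theta})\le f(\mathbf Q_{k+1})\le f(\overline{\mathbf Q})\qquad(k\in K,\ \theta\in\mathbb R).$$

Letting $k\to\infty$ in $K$, with $\theta$ fixed, gives $f(\overline{\mathbf Q}\mathbf G_{m,n,\theta})\le f(\overline{\mathbf Q})$. Thus $\theta=0$ maximizes $\theta\mapsto f(\overline{\mathbf Q}\mathbf G_{m,n,\theta})$, and so $\partial_{m,n}f(\overline{\mathbf Q})=0$. The same limit in (3.1) gives

$$\varepsilon\|\operatorname{grad} f(\overline{\mathbf Q})\|\le|\partial_{m,n}f(\overline{\mathbf Q})|=0.\qquad\square$$

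**Remarks:**

- It follows that $\operatorname{grad} f(\mathbf Q_k)\to0$ along the whole sequence. Otherwise the gradient norm would stay above a positive number on some subsequence. Since $O_I$ is compact, that subsequence would have a nonstationary accumulation point.
- Neither the symmetry nor the order of $\mathcal A$ matters. Both proofs hold verbatim for any continuously differentiable $f$ whose value on $O_I$ depends only on the column space of $\mathbf U$.
- If step 1 may use all pairs $m<n$, invariance is not needed either, because one can then take any largest off-diagonal entry of $\mathbf\Omega$ in Lemma 5.1. This gives [10, Theorem 3.3] with $C^1$ in place of $C^\infty$.

## 6. Conclusions

The convergence theorem of [8] follows from taking limits in (3.1) and (3.2) along a subsequence with a fixed rotation plane. The proof covers every symmetric third-order tensor, every starting point, the full range $0<\varepsilon\le2/I$, and all admissible choices of planes and optimal angles. Beyond continuity, it needs only the fact that the derivative of a function of one variable vanishes at a maximum. Like the original theorem, it does not assert that the iterates converge to a single point. For iteration bounds, an estimate such as (1.1) remains the appropriate tool.
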